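# A sharp threshold for efficient closed-form inference in panels with attrition and refreshment samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Franguridi and Kosenkova (2026) showed that a refreshment sample and a separability restriction identify the distribution of a two-period panel in closed form. We determine when the resulting estimator supports root-$n$ inference. The answer depends on the number $d$ of variables per period and on an exponent $b$ describing the lower tails of the two cross-sections. If $\lfloor d/2\rfloor b<1/2$, the estimator is asymptotically normal and the bootstrap is valid, even for moment functions that are discontinuous in the data, of infinite variation, or unbounded with enough moments. If $\lfloor d/2\rfloor b>1/2$, no estimator is root-$n$ consistent throughout the model, so the original inference theorem cannot hold as stated. At distributions with a copula density bounded above and away from zero, we also derive the semiparametric efficiency bound and show that the closed-form estimator attains it.

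## 1 Introduction

Units that leave a panel usually differ from those that stay. A refreshment sample reveals the second-period marginal distribution, but recovering the joint distribution requires a restriction on attrition. Hirano et al. (2001) assumed that the probability of staying, given the data, is additive on the scale of a known link function. Bhattacharya (2008) developed sieve inference for that model, and Hoonhout and Ridder (2019) treated several waves. More recently, Franguridi et al. (2025) and Franguridi and Kapteyn (2026) used raking with parametric input densities for estimation and testing.

The closest work to ours is Franguridi and Kosenkova (2026), henceforth FK. They impose additivity conditionally on lower orthants. The joint cumulative distribution function (CDF) $F$ then becomes an explicit function of observable CDFs. Their Theorem 3 asserts asymptotic normality and bootstrap validity for the plug-in moment estimator whenever the moment condition is differentiable in the parameter with a nonsingular Jacobian. They leave the efficiency bound and optimal estimation open.

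FK's proof treats $F\mapsto\int m\,dF$ as bounded in the uniform norm. Integration by parts justifies this when $m$ has bounded Hardy–Krause variation (see Radulović et al., 2017). That class excludes the indicator that income rose between waves, as well as regression moments with unbounded variables.

Our main result removes this restriction on $m$ under a tail condition on the two cross-sections. The condition holds for all scalar or finitely supported data and for nondegenerate Gaussian copulas of any dimension. We show that its threshold cannot be raised for any estimator. We also obtain the influence function and the efficiency bound.

Stute (1995) and Akritas (2000) made an analogous passage from a CDF to general integrals for the univariate Kaplan–Meier estimator. Khan and Tamer (2010) showed that limited overlap can preclude root-$n$ estimation; the obstruction here arises under full overlap. Our proof borrows the random sampling argument of Clarkson and Shor (1989) and the geometry of Scarf complexes from Bayer et al. (1998), and combines them with the Efron–Stein inequality.

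Section 2 states the model. Section 3 gives the results on inference and efficiency, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the appendices.

## 2 Framework and identification

Let $Z=(Z_1,Z_2)\in\mathbb R^d\times\mathbb R^d$ have CDF $F$ with marginals $F_1,F_2$, and let $W$ indicate staying in the panel. We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(W,Z_1,WZ_2)$ and an independent i.i.d. sample $Z^r_{i2}$, $i\le n_r$, from $F_2$. Throughout, $n/n_r\to\rho\in(0,\infty)$. The parameter $\theta_0\in\Theta\subset\mathbb R^{d_\theta}$ solves the $d_\theta$ equations
$$\int m(z;\theta)\,dF(z)=0. \tag{1}$$
Write
$$p=\mathbb P(W=1),\quad H(z)=\mathbb P(W=1,Z\le z),\quad H_t(z_t)=\mathbb P(W=1,Z_t\le z_t),\quad R_t=F_t/H_t .$$
Superscripts denote coordinates, and we use the same letter for a measure and its distribution function.

The link $G:\mathbb R\to(0,\infty)$ is known, continuous and strictly increasing, and its range contains $(0,1)$. The identifying assumption is that of FK.

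**Assumption 1.** There are functions $k_1,k_2$ such that $\mathbb P(W=1\mid Z\le z)=G(k_1(z_1)+k_2(z_2))$ for all $z\in(-\infty,\infty]^{2d}$ with $F(z)>0$.

Setting $z_1$, $z_2$, or both to infinity determines $k_1+k_2$. This gives FK's Theorem 1: wherever $H>0$,
$$F=H\,\Psi(p,R_1,R_2),\qquad \Psi(p,r_1,r_2)=\frac1{G\big(G^{-1}(1/r_1)+G^{-1}(1/r_2)-G^{-1}(p)\big)}, \tag{2}$$
and $F=0$ elsewhere. Sample ratios can leave the domain of $\Psi$, so estimation requires an extension of it.

**Assumption 2.**

1. $0<p<1$, and $H_t\ge cF_t$ for $t=1,2$ and some $c>0$.
2. The function $\psi\in C^\infty((0,1)\times\mathbb R^2)$ agrees with $\Psi$, where the latter is defined, on a neighborhood of the closure of the range of $(p,R_1,R_2)$. It and each of its derivatives grow at most polynomially in $(r_1,r_2)$, locally uniformly in the first argument.

For the logistic and exponential links, part 2 holds with
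$$\psi=1+\frac p{1-p}(r_1-1)(r_2-1)\qquad\text{and}\qquad\psi=p\,r_1r_2,$$
respectively, so nothing has to be chosen. For another smooth link with $G'>0$, one can multiply $\Psi$ by a smooth cutoff, provided the $H_t/F_t$ are bounded away from one.

The next assumption concerns the law of $F_t(Z_t)$, known as the Kendall distribution (Genest and Rivest, 2001).

**Assumption 3.** For some $A<\infty$ and $b_1,b_2\in[0,1)$,
$$\mathbb P\big(F_t(Z_t)\le v\big)\le Av^{1-b_t}\qquad\text{for all }v>0,\ t=1,2 .$$

We set
$$b=b_1+b_2,\qquad\kappa=\lfloor d/2\rfloor .$$
Up to a logarithm, $n^{b_t}$ bounds the order of the number of period-$t$ observations that have no other observation below them. Near those points the ratios in (2) rest on very few data.

**Example 1** (scalar or finitely supported data). If $d=1$, then $\mathbb P(F_t(Z_t)\le v)\le v$ for every distribution. If $Z_t$ has finite support, then $F_t(Z_t)$ is bounded away from zero. In both cases $b_t=0$.

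**Example 2** (bounded and Gaussian copulas). By Markov's inequality, every $b_t>0$ is admissible if $\mathbb E F_t(Z_t)^{-\alpha}<\infty$ for all $\alpha<1$.

This holds if $Z_t$ has a density bounded above and away from zero with respect to the product of its univariate marginals, because $F_t$ then dominates a multiple of the product of the marginal CDFs. It also holds for a nondegenerate Gaussian density $f$, because integration over $z-[0,1]^d$ gives $F_t(z)\ge f(z)\exp\{-C(1+\|z\|)\}$. Nondecreasing transformations of the coordinates, including discretization, cannot decrease $F_t(Z_t)$.

**Example 3** (a sloping lower boundary). If $Z_t$ is uniform on $\{z\in[0,1]^2:z^1+z^2\ge1\}$, then $F_t(z)=(z^1+z^2-1)^2$ on the support. Hence $\mathbb P(F_t(Z_t)\le v)=2\sqrt v-v$ for $v\le1$, and the smallest admissible exponent is $b_t=1/2$.

## 3 Estimation and inference

We study the plug-in estimator of FK.

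**Algorithm.**

1. Compute the empirical analogs $\hat p,\hat H,\hat H_1,\hat H_2,\hat F_1$ from the panel, and $\hat F_2$ from the refreshment sample.
2. Set $\hat F=\hat H\,\psi(\hat p,\hat F_1/\hat H_1,\hat F_2/\hat H_2)$, with $\hat F=0$ where $\hat H=0$ or if $\hat p=1$.
3. Take mixed backward differences of $\hat F$ on the product of the $2d$ sets of observed coordinate values. This gives the signed measure with distribution function $\hat F$.
4. Let $\hat\theta$ be a measurable minimizer of $\|\int m(z;\theta)\,d\hat F(z)\|$ over $\Theta$.

For $d\ge2$, the full grid in step 3 is needed, since $\hat F$ can put mass outside the product of the two empirical supports. The bootstrap resamples the panel and the refreshment sample separately, with replacement. Stars denote bootstrap quantities.

Estimating the CDF itself requires no tail condition.

**Lemma 1.** *Under Assumptions 1 and 2, $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R^{2d})$ to a tight centered Gaussian process, and the bootstrap consistently estimates its law.*

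The proof is in Appendix A. The lemma confirms FK's conclusion for parameters that are Hadamard differentiable in the uniform norm.

We now turn to general integrals. A Borel function $g$ has an *envelope of order* $q\in(2,\infty]$ if
$$|g(z)|\le e(z):=\sum_{k=1}^{2d}e_k(z^k),\qquad e_k\ge0,\quad e_k(Z^k)\in L^q .$$
Bounded functions have $q=\infty$.

Let $\psi_0,\psi_1,\psi_2$ be the partial derivatives of $\psi$. Evaluating these and $\psi$ at $(p,R_1(z_1),R_2(z_2))$, define
$$\begin{aligned}
\dot F_z(O)&=\psi\,W1(Z\le z)+H\psi_0W+\frac{H\psi_1}{H_1}(1-R_1W)1(Z_1\le z_1)-\frac{H\psi_2}{H_2}R_2W1(Z_2\le z_2),\\
\dot F^r_z(Z_2^r)&=\frac{H\psi_2}{H_2}1(Z_2^r\le z_2),
\end{aligned}\tag{3}$$
with both set to zero if $H_1(z_1)H_2(z_2)=0$. For a *step function*, meaning a finite sum $g=\sum_jc_j1(\cdot\le\zeta_j)$, put
$$\varphi_g=\sum_jc_j(\dot F_{\zeta_j}-\mathbb E\dot F_{\zeta_j}),\qquad \varphi^r_g=\sum_jc_j(\dot F^r_{\zeta_j}-\mathbb E\dot F^r_{\zeta_j}). \tag{4}$$

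**Lemma 2.** *Let Assumptions 1–3 hold, and let $g$ have an envelope of order $q$.*

*(i) If $\kappa b+1/q<1$, then for some constant $C$,*
$$\int g\,d(\hat F-F)=O_p\big(n^{-1/2}+n^{\kappa b+1/q-1}\log^Cn\big).$$

*(ii) If $\kappa b+1/q<1/2$, there are centered square-integrable functions $\varphi_g,\varphi_g^r$, obtained as $L^2$ limits of (4) along step functions approximating $g$, such that*
$$\int g\,d(\hat F-F)=\frac1n\sum_{i\le n}\varphi_g(O_i)+\frac1{n_r}\sum_{i\le n_r}\varphi_g^r(Z^r_{i2})+o_p(n^{-1/2}). \tag{5}$$
*The same expansion holds for $\int g\,d(\hat F^*-F)$, with the sums taken over the bootstrap samples.*

The proof is in Appendix B.

**Assumption 4.**

1. $\Theta$ is compact, and $\theta_0$ is an interior point and the only solution of (1).
2. $m$ is Borel in $z$. For each $z$, it is continuous on $\Theta$ and continuously differentiable on a fixed closed ball around $\theta_0$.
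3. The entries of $m$ on $\Theta$, and of $\partial_\theta m$ on that ball, have a common envelope of order $q$.
4. $J=\int\partial_\theta m(z;\theta_0)\,dF(z)$ is nonsingular.

This assumption requires no continuity or bounded variation in $z$. Let $\varphi,\varphi^r$ collect the functions of Lemma 2 for the entries of $m(\cdot;\theta_0)$.

**Theorem 1 (Inference).** *Let Assumptions 1–4 hold with*
$$\lfloor d/2\rfloor\,b+\frac1q<\frac12. \tag{6}$$
*Then $\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,\Sigma)$, where*
$$\Sigma=J^{-1}\big(\mathbb E[\varphi\varphi']+\rho\,\mathbb E[\varphi^r\varphi^{r\prime}]\big)(J^{-1})'.$$
*The conditional law of $\sqrt n(\hat\theta^*-\hat\theta)$ converges weakly, in probability, to the same limit.*

The proof is in Appendix C. In Examples 1 and 2, condition (6) reduces to $q>2$.

Assumption 1 enters these proofs only through (2). If it fails, $H\psi(p,R_1,R_2)$ is still the distribution function of a finite signed measure. Lemma 2 and Theorem 1 then hold with this measure replacing $F$ in the integrals.

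**Theorem 2 (Efficiency).** *Let Assumptions 1, 2 and 4 hold. Suppose that $F$ has a density bounded above and away from zero with respect to the product of its $2d$ univariate marginals, and that $\mathbb P(W=1\mid Z)$ is bounded away from zero and one.*

*Then Theorem 1 applies, and the tangent space of the model defined by Assumption 1 consists of all pairs of centered square-integrable functions of $O$ and $Z_2^r$. The matrix $\Sigma$ is the semiparametric efficiency bound for $\theta_0$, and $\hat\theta$ attains it.*

The proof is in Appendix D. In the language of Chen and Santos (2018), the model is locally just identified. This needs proof because (2) need not return a CDF when its inputs are perturbed.

## 4 Sharpness of the threshold

For bounded moment functions, condition (6) reads $\kappa b<1/2$. This threshold cannot be raised.

**Theorem 3 (Lower bound).** *Fix a link $G$, $d\ge2$, $b\in(0,1)$ and an integer $s\ge0$, and put*
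$$\gamma=\frac{1-b+sb}{1+2b(\kappa-1)} .$$
*There are a compactly supported $g\in C^s(\mathbb R^{2d})$ and a family $\mathcal P$ of laws of $(Z,W)$ with the following properties.*

*(i) Every law in $\mathcal P$ has $Z\in[0,1]^{2d}$ and $1/3\le\mathbb P(W=1\mid Z)\le3/4$. It satisfies Assumption 1, and Assumption 3 with $(b_1,b_2)=(b,0)$ and a common $A$.*

*(ii) For every sequence of estimators $\tilde\theta_n$ of $\theta_0=\int g\,dF$, there is a fixed law in $\mathcal P$ under which $n^{\gamma'}(\tilde\theta_n-\theta_0)$ is not bounded in probability for any $\gamma'>\gamma$.*

The proof is in Appendix E. Since $\gamma<1/2$ exactly when $(\kappa-s)b>1/2$, the theorem has three consequences.

First, take $s=0$. In every dimension $d\ge2$, root-$n$ estimation is impossible once $\kappa b>1/2$. Since $m=g-\theta$ satisfies the hypothesis of FK's Theorem 3, that theorem is false without a further condition.

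Second, take $s=1$. For $d\ge4$ and $b$ near one, the failure occurs with bounded support and a Lipschitz moment function, that is, under FK's Assumptions 1–4 and 6 together. As $b\uparrow1$, the exponent $\gamma$ tends to $1/(2\kappa-1)$. Without a tail condition, the model therefore suffers from a curse of dimensionality.

Third, let $d\in\{2,3\}$, $s=0$ and $1/2\le b<1$. Then $\gamma=1-b$, which matches Lemma 2(i). The closed-form estimator thus attains the optimal rate exponent beyond the threshold as well, without knowledge of $b$.

## 5 Conclusion

For bounded moment functions, the boundary of root-$n$ inference in the closed-form attrition model is $\lfloor d/2\rfloor b=1/2$. Below it, the plug-in estimator and its bootstrap need no smoothness of the moment function in the data. Under the density conditions of Theorem 2, the estimator is also efficient.

Some questions remain. We do not settle root-$n$ estimability on the boundary itself, or the optimal rate beyond it when $d\ge4$. Our sharpness result concerns the total exponent $b$ and places all of it in one period. When both $b_1$ and $b_2$ are positive, another estimator might tolerate a larger sum.

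## References

Akritas, M. G. (2000). The central limit theorem under random censoring. *Bernoulli*, 6, 1109–1120.

Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83, 91–100.

Bayer, D., Peeva, I., and Sturmfels, B. (1998). Monomial resolutions. *Mathematical Research Letters*, 5, 31–46.

Bhattacharya, D. (2008). Inference in panel data models under attrition caused by unobservables. *Journal of Econometrics*, 144, 430–446.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica*, 86, 1771–1817.

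Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Franguridi, G., Hahn, J., Hoonhout, P., Kapteyn, A., and Ridder, G. (2025). Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Franguridi, G. and Kapteyn, A. (2026). Testing selection on observables in parametric models with refreshment samples. arXiv:2608.23508.

Franguridi, G. and Kosenkova, L. (2026). Closed-form estimation and inference for panels with attrition and refreshment samples. *The Econometrics Journal*, 29, 405–423. Statements are cited from arXiv:2410.11263.

Genest, C. and Rivest, L.-P. (2001). On the multivariate probability integral transformation. *Statistics & Probability Letters*, 53, 391–399.

Hirano, K., Imbens, G. W., Ridder, G., and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69, 1645–1659.

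Hoonhout, P. and Ridder, G. (2019). Nonignorable attrition in multi-period panels with refreshment samples. *Journal of Business & Economic Statistics*, 37, 377–390.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Radulović, D., Wegkamp, M., and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23, 3346–3384.

Stute, W. (1995). The central limit theorem under random censorship. *Annals of Statistics*, 23, 422–439.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Appendices

Constants $C$ may change from line to line.

## A Proof of Lemma 1

Let $Q_n$ be the empirical measure of $n$ draws from any law $Q$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-1/n$,
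$$Q_n\le2Q+C\log n/n\quad\text{and}\quad Q\le2Q_n+C\log n/n$$
on all lower orthants. Here $C$ depends only on the dimension. Apply this to both samples and, conditionally, to both bootstrap samples. Since $cF_t\le H_t\le F_t$, with probability tending to one,
$$U\le C(U'+\log n/n)\ \text{ everywhere, for all }U,U'\in\{H_t,\hat H_t,\hat H_t^*,F_t,\hat F_t,\hat F_t^*\}. \tag{A.1}$$

Work on this event, with $\hat p$ close to $p$. Then $\hat F_t/\hat H_t\le C\log n$ wherever $\hat H_t>0$. Hence $|\hat F|+F\le Cn^{-3/4}\log^Cn$ wherever $\min_tH_t\le n^{-3/4}$. Elsewhere $\hat H_t\ge H_t/C$ and $\hat F_t\le CH_t$, so
$$|\hat F-F|\le C\Big\{|\hat H-H|+H|\hat p-p|+\sum_t\frac H{H_t}\big(|\hat H_t-H_t|+|\hat F_t-F_t|\big)\Big\}. \tag{A.2}$$
The first-order Taylor term of $\hat F-F$ obeys the same bound everywhere, with $0/0=0$.

On $\{H<\varepsilon\}$, for each $t$ either $H/H_t\le\sqrt\varepsilon$ or $F_t\le\sqrt\varepsilon/c$. By asymptotic equicontinuity of the empirical processes, $\sqrt n$ times the supremum of the right side of (A.2) over this set vanishes in probability as $n\to\infty$ and then $\varepsilon\to0$. On $\{H\ge\varepsilon\}$, the Taylor remainder is uniformly $O_p(1/n)$.

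Thus $\sqrt n(\hat F-F)$ is, up to a uniform $o_p(1)$, a bounded linear transformation of the empirical processes. The same argument applies to $\sqrt n(\hat F^*-F)$. Donsker's theorem and its bootstrap version (van der Vaart and Wellner, 1996, Theorem 3.6.1) finish the proof. ∎

## B Proof of Lemma 2

We treat two sampling schemes together. The first is that of Section 2. In the second, the two samples are drawn with replacement, with arbitrary sizes, from an original pair of samples. In either scheme we call the sizes $n,n_r\ge2$, put $N=n+n_r$, and keep $n/n_r$ in a fixed compact subset of $(0,\infty)$.

The symbol $\mathbb E$ is unconditional. The symbols $\mathbb E_c,\operatorname{Var}_c$ condition on the original data in the second scheme and are unconditional in the first. Give every original unit a complete, possibly partly unobserved, vector $Z_i\sim F$. We may assume $e\ge1$, and we write $\beta=\kappa b+1/q$.

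**Step 1** (dyadic blocks). Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $(-2,2)$. Put $\chi(v)=\{\chi_0(v)-\chi_0(2v)\}1(v>0)$. This function is supported in $[1/2,2]$, and $\sum_{j\ge0}\chi(2^jv)=1$ on $(0,1]$.

For $u=(u_1,u_2)\in\{1,\frac12,\frac14,\dots\}^2$, let $w=\min(u_1,u_2)$ and $L=K\log(2/w)$, where $K$ is a large constant. With $\varepsilon_0=\min(p,1-p)/4$, define
$$\phi_u(p',h_1,f_1,h_2,f_2)=\psi\Big(p',\frac{f_1}{h_1},\frac{f_2}{h_2}\Big)\,\chi_0\Big(\frac{p'-p}{\varepsilon_0}\Big)\prod_{t=1}^2\chi\Big(\frac{h_t}{u_t}\Big)\chi_0\Big(\frac{f_t}{Lu_t}\Big),$$
extended by zero to $\mathbb R^5$.

We write $a\lesssim a'$ if $a\le CL^Ca'$ with $C$ independent of $u$ and of the sample sizes. In the *rescaled coordinates*, where $(h_t,f_t)$ is divided by $u_t$, every derivative of $\phi_u$ of fixed order is $\lesssim1$ in absolute value.

Set
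$$\hat x=(\hat p,\hat H_1,\hat F_1,\hat H_2,\hat F_2),\qquad \tilde F_u=\hat H\,\phi_u(\hat x),\qquad \tilde F=\sum_u\tilde F_u .$$
If $\chi(\hat H_t/u_t)\ne0$, then $1/n\le\hat H_t\le2u_t$. So only blocks with $w\ge1/(2n)$ contribute, and for these we put $\ell_t=2nu_t\ge1$. There are at most $C\log(2/w)$ blocks with a given $w$.

At such points, (A.1) gives $\hat F_t\le Cu_t\log(2/u_t)$. Therefore, for large $K$,
$$\mathbb P(\tilde F\equiv\hat F)\to1, \tag{B.1}$$
both for the original samples and for the bootstrap with the original sizes. Since $F_t\le H_t/c$, the population analog of $\tilde F$ is $F$.

**Step 2** (expansion over corners). Let $\mathcal I_t$ be the set of units whose period-$t$ vector is observed. Thus $\mathcal I_1\cap\mathcal I_2$ is the set of stayers. Order $\mathcal I_t$ along each of the $d$ coordinates, breaking ties by original label and then, in the bootstrap, by copy number.

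For $S\subset\mathcal I_t$, let $\operatorname{top}(S)$ consist of the largest elements of $S$ in these $d$ orders. Call $B$ a *corner* if $\operatorname{top}(B)=B$. For a corner, let $z_B$ be the coordinatewise maximum of its points, with $z_\emptyset=-\infty$, and let
$$I(B)=\{i\in\mathcal I_t\setminus B:\operatorname{top}(B\cup\{i\})=B\}.$$
Three facts follow from the definitions:

- A corner has at most $d$ elements.
- Every subset $B'$ of a corner $B$ is a corner, and $I(B')\subset I(B)$.
- $\operatorname{top}(S)=B$ if and only if $B\subset S\subset B\cup I(B)$.

For a set function $f$, write $\Delta_Bf(I)=\sum_{S\subset B}(-1)^{|B\setminus S|}f(I\cup S)$. Let $S_t=\{i\in\mathcal I_t:Z_{it}\le z_t\}$. Möbius inversion gives $f(S_t)=\sum_{S\subset S_t}\Delta_Sf(\emptyset)$. Grouping the terms by $\operatorname{top}(S)$ yields
$$f(S_t)=\sum_{B\text{ corner}}\Delta_Bf(I(B))\,1(z_B\le z_t).$$

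Apply this in both periods to a function $f(S_1,S_2)$ that vanishes when either argument is empty. As a function of $z$, it is the distribution function of the signed measure that has, for each pair of corners $B=(B_1,B_2)$, the coefficient $\Delta_{B_1}\Delta_{B_2}f(I(B_1),I(B_2))$ at $z_B=(z_{B_1},z_{B_2})$.

Let $D_t=C_1L\ell_t$ with $C_1$ large. Call $f$ *regular* if it vanishes whenever some $|S_t|>D_t$, and if its differences of orders $j_1,j_2\le d$ in the two arguments are $\lesssim\ell_1^{-j_1}\ell_2^{-j_2}$.

Regard $\hat x$ as a function of arbitrary subsets $S_t\subset\mathcal I_t$. Adding a unit to $S_t$ moves $\hat x$ by a fixed vector of rescaled size $O(1/\ell_t)$, and $|S_t|\le Cn(\hat H_t+\hat F_t)$. Hence a smooth function of $\hat x$ is regular if its rescaled derivatives are $\lesssim1$ and it vanishes unless $|h_t|,|f_t|\le CLu_t$. This covers $\phi_u$ and its translates by $O(1/n)$.

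For a period-$t$ corner $B$, define
$$\nu_t(B)=\ell_t^{-|B|}1(|I(B)|\le D_t),\qquad \omega_t(i,B)=\ell_t1(i\in B)+1(i\in I(B)).$$
The difference $\Delta_B[1(T\subset\cdot)f](I)$ is zero unless $T\subset B\cup I$. In that case it equals $\Delta_{B\setminus T}f(I\cup(T\cap B))$. Consequently, for regular $f$ and nonempty sets $T_t$, the coefficients of $1(T_1\subset S_1)1(T_2\subset S_2)f$ are, in absolute value,
$$\lesssim\ \prod_{t=1}^2\Big\{\nu_t(B_t)\prod_{i\in T_t}\omega_t(i,B_t)\Big\}. \tag{B.2}$$

Put $\Gamma_t=\sum_B\nu_t(B)$ and $\Gamma=\Gamma_1\Gamma_2$. We will use
$$\sum_i\omega_t(i,B)\lesssim\ell_t\ \text{ if }\nu_t(B)>0,\qquad\quad \sum_B\nu_t(B)\prod_{i\in T}\omega_t(i,B)\le2^{|T|}\Gamma_t. \tag{B.3}$$
The first sum is at most $d\ell_t+D_t$. In the second, each term is at most $\nu_t(B\setminus T)$, and the map $B\mapsto B\setminus T$ is at most $2^{|T|}$-to-one.

**Step 3** (counting corners). We claim that, for each fixed $r<\infty$,
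$$\|\Gamma\|_{L^r}\lesssim w^{-\kappa b}. \tag{B.4}$$
Following Clarkson and Shor (1989), retain each unit of $\mathcal I_t$ independently with probability $\tau=1/(2D_t)$. Let $Y$ count the corners of the subsample whose set $I$, computed in the subsample, is empty. A corner with $|I(B)|\le D_t$ is counted with probability at least $\tau^{|B|}(1-\tau)^{D_t}\ge\tau^{|B|}/2$. Thus $\Gamma_t\lesssim\mathbb E[Y\mid\text{samples}]$.

Call a retained unit $i$ *minimal* if $I(\{i\})$ is empty in the subsample, and let $M$ be the number of minimal units. Every corner counted by $Y$ consists of minimal units.

Use the exponential lifting of Bayer et al. (1998): map a unit with coordinate ranks $r_{i1},\dots,r_{id}$ to the point $((d+1)^{r_{ik}})_{k\le d}$. If a nonempty $B$ is counted by $Y$ and $\bar r_k=\max_{i\in B}r_{ik}$, then $\sum_k(d+1)^{r_{ik}-\bar r_k}$ is at most $d$ for $i\in B$ and at least $d+1$ for every other retained unit. So a hyperplane strictly separates $B$ from the other lifted points.

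Clarkson and Shor (1989) prove that the number of subsets of size at most $k$ cut off by hyperplanes from $M$ points in $\mathbb R^d$ is $O(M^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$. Strict separation lets us perturb to general position. Taking $k=d$ gives $Y\le C(1+M)^\kappa$.

To bound $M$, condition on the retention indicators, on any resampling indices and, if $t=2$, on the $W_i$. The $n'$ distinct original units in the subsample are then independent, each with law $F_t$ or $H_t/p$. Both laws are at most $F_t/p$ as measures, and both CDFs are at least $cF_t$. By Assumption 3, the probability that none of $j-1$ specified units lies below another specified unit is at most
$$p^{-1}\mathbb E\{1-cF_t(Z_t)\}^{j-1}\le Cj^{b_t-1}.$$

Only the first retained copy of a unit can be minimal, and a minimal unit has no unit with a smaller label below it. Number the distinct units in label order. If $i_1<\dots<i_r$ are all minimal, then for each $a$ no unit numbered strictly between $i_{a-1}$ and $i_a$ lies below $i_a$, where $i_0=0$. These $r$ events are independent. Hence, for every integer $r$, the conditional mean of $\binom Mr$ is at most $(C\sum_{j\le n'}j^{b_t-1})^r$.

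Finally, $n'$ is dominated by a binomial variable with mean $N\tau\le C/u_t$. It follows that $\|1+M\|_{L^r}\lesssim u_t^{-b_t}$ for every fixed $r$. Jensen's and Hölder's inequalities give (B.4).

**Step 4** (a dominating measure). Suppressing the corner arguments, define weights on pairs $B=(B_1,B_2)$ by
$$\mu=\frac{\nu_1\nu_2}n\sum_j\omega_1(j)\omega_2(j),\qquad
\mu_i=\frac{\nu_1\nu_2}n\,\omega_1(i)\omega_2(i)+\mu\cdot\Big(\frac1n+\frac{\omega_1(i)}{\ell_1}+\frac{\omega_2(i)}{\ell_2}\Big).$$
Write $\mu[g]=\sum_Bg(z_B)\mu(B)$, and similarly for $\mu_i$. Since $\hat H=n^{-1}\sum_j1(j\in S_1\cap S_2)$, (B.2) gives
$$\int|g|\,d|\tilde F_u|\lesssim\mu[|g|]. \tag{B.5}$$
Moreover,
$$\mu[1]\lesssim w\Gamma,\qquad\mu_i[1]\lesssim\Gamma/n,\qquad\sum_i\mu_i\lesssim\mu,\qquad\mu\,1(i\in B_1\cup B_2)\le\mu_i. \tag{B.6}$$
Indeed, summing first over $B_2$ and then over $j$, (B.3) gives $\sum_{B_2}\mu(B)\lesssim u_1\Gamma_2\nu_1(B_1)$. The symmetric bound also holds. These two bounds and another use of (B.3) prove the first two claims. The third follows from the first part of (B.3), and the fourth from the definition of $\omega_t$.

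Each coordinate of $z_B$ comes from a unit in $B_1\cup B_2$, so $e(z_B)\le\sum_{i\in B_1\cup B_2}e(Z_i)$. For $q<\infty$, let $\bar e^{\,q}=N^{-1}\sum_ie(Z_i)^q$. By (B.6),
$$\mu[e^q]\le C\sum_ie(Z_i)^q\mu_i[1]\lesssim\Gamma\bar e^{\,q}.$$
Hölder's inequality gives $\mu[e^a]\lesssim w^{1-a/q}\Gamma\bar e^{\,a}$ for $a=1,2$. For $q=\infty$ this is immediate, with $\bar e=\max_ie(Z_i)$. Using (B.4) and $q>2$, we obtain
$$\mathbb E\big(\Gamma^{a-1}\mu[|g|^a]\big)\lesssim w^{1-a\beta},\qquad a=1,2. \tag{B.7}$$

We also need a bound that is small when $g$ is small. For each partition of the $2d$ coordinates, form the product of the corresponding marginals of $F$. Let $\Lambda$ be the sum of these finitely many probability measures. Then $e\in L^q(\Lambda)$.

For fixed $u$, we have $\Gamma\le C_u$. Also, $\sum_j\omega_1(j)\omega_2(j)$ is $O(n)$ if $B_1\cap B_2=\emptyset$ and $O(n^2)$ otherwise. Hence $\mu(B)\le C_un^{-|B_1\cup B_2|}$.

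A pair $B$ is determined by the map that assigns to each coordinate the unit supplying it. There are $O(n^k)$ such maps with a range of size $k$. For each fixed map, the assembled vector has a law dominated by $\Lambda$; in the bootstrap, condition on the resampling indices to see this. Therefore
$$\mathbb E\big(\Gamma^{a-1}\mu[|g|^a]\big)\le C_u\int|g|^a\,d\Lambda,\qquad a=1,2. \tag{B.8}$$

**Step 5** (variance). Define $\hat x^{(i)}$ and $\tilde F_u^{(i)}$ by deleting unit $i$ from all sums while keeping the denominators. Remove its contributions to $\hat p$, to period 1 and to period 2 in turn. The derivative bounds of Step 1 give
$$\phi_u(\hat x)-\phi_u(\hat x^{(i)})=\frac{f_{i0}}n+\frac{1(i\in S_1)f_{i1}}{\ell_1}+\frac{1(i\in S_2)f_{i2}}{\ell_2},$$
where $f_{i0},f_{i1},f_{i2}$ are regular, uniformly in $i$. Furthermore,
$$\tilde F_u-\tilde F_u^{(i)}=\frac{1(i\in S_1\cap S_2)}n\phi_u(\hat x)+\frac1n\sum_{j\ne i}1(j\in S_1\cap S_2)\{\phi_u(\hat x)-\phi_u(\hat x^{(i)})\}.$$
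By (B.2), the coefficients of this difference are $\lesssim\mu_i$. The Cauchy–Schwarz inequality and (B.6) yield
$$\sum_i\Big(\int g\,d(\tilde F_u-\tilde F_u^{(i)})\Big)^2\lesssim\sum_i\mu_i[1]\,\mu_i[g^2]\lesssim\frac{\Gamma\mu[g^2]}n .$$

The Efron–Stein inequality states that $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$ when $X$ is a function of independent variables and $X^{(i)}$ does not depend on the $i$th (Boucheron et al., 2013, Theorem 3.1). Thus
$$n\,\mathbb E\operatorname{Var}_c\int g\,d\tilde F_u\ \lesssim\ \mathbb E(\Gamma\mu[g^2])\ \lesssim\ w^{1-2\beta}. \tag{B.9}$$

**Step 6** (bias). We compare consecutive sample sizes by the jackknife. Let $\tilde F_{u,-i}$ be computed without panel unit $i$, now with denominator $n-1$. Put
$$\mathcal J_u=\frac1n\sum_{i\le n}\tilde F_{u,-i}-\tilde F_u .$$
The deletion changes $\hat x$ by $\eta_i=(\bar\xi-\xi_i)/(n-1)$, where
$$\xi_i=\big(W_i,\ W_i1(i\in S_1),\ 1(i\in S_1),\ 1(i\in S_2),\ 0\big)$$
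and $\bar\xi$ is $\hat x$ with its last coordinate set to zero. Let $Q_i=\int_0^1(1-v)\nabla^2\phi_u(\hat x+v\eta_i)[\eta_i,\eta_i]\,dv$. Since $\sum_i\eta_i=0$, Taylor's formula gives
$$\mathcal J_u=\frac1{n(n-1)}\sum_j1(j\in S_1\cap S_2)\Big\{-\nabla\phi_u(\hat x)\eta_j+\sum_{i\ne j}Q_i\Big\}. \tag{B.10}$$

Freeze the indicators $1(i\in S_t)$ in $\xi_i$ at values $\epsilon_t\in\{0,1\}$. Then $\eta_i$ is an affine function of $\hat x$ with derivative $O(1/n)$. On the relevant support its rescaled size is $\lesssim n^{-1}+\epsilon_1/\ell_1+\epsilon_2/\ell_2$.

Put $\ell=\min(\ell_1,\ell_2)$. In (B.10), the gradient term may therefore be replaced by $\ell^{-1}$ times a regular function. Expanding over the four values of $(\epsilon_1,\epsilon_2)$ writes $Q_i$ as a sum of four regular functions multiplied by
$$n^{-2},\qquad\ell_1^{-2}1(i\in S_1),\qquad\ell_2^{-2}1(i\in S_2),\qquad\ell^{-2}1(i\in S_1\cap S_2).$$

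We bound total variations by (B.2), omitting the factor $1/\{n(n-1)\}$. The gradient terms contribute $\lesssim\ell^{-1}n\mu[1]\lesssim\Gamma$. The terms with multiplier $n^{-2}$ contribute $\lesssim\mu[1]\lesssim\Gamma$.

Each remaining type contains the factor $\ell_t^{-2}1(i,j\in S_t)$ for some $t$. By (B.3), summing over the corners of the other period $t'$ gives at most $4\Gamma_{t'}$. What remains is
$$\ell_t^{-2}\sum_{B_t}\nu_t(B_t)\sum_{i\ne j}\omega_t(i,B_t)\omega_t(j,B_t)\lesssim\Gamma_t .$$
Hence $\|\mathcal J_u\|_{TV}\lesssim\Gamma/n^2$. The same bound holds for deleting refreshment units. In that case $\hat H$ is unchanged, only the last coordinate of $\hat x$ moves, and the gradient terms cancel exactly.

On the sample grid, $e\le2dN^{1/q}\bar e$. Let $\bar F_{n,n_r}=\mathbb E_c\tilde F$. Exchangeability gives $\bar F_{n-1,n_r}-\bar F_{n,n_r}=\mathbb E_c\sum_u\mathcal J_u$. Summing over $w\ge1/(2n)$ and using (B.4),
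$$\mathbb E\int e\,d|\bar F_{n-1,n_r}-\bar F_{n,n_r}|\le Cn^{\beta-2}\log^Cn .$$
The same holds for a step in $n_r$.

Now increase the sizes to infinity one unit at a time, keeping their ratio in a compact set. When $\beta<1$, these bounds are summable, so $\bar F$ converges in $e$-weighted total variation to a finite signed measure.

To identify the limit, fix $z$. At most four blocks are nonzero at $z$, and each is $\lesssim w$, so $\tilde F(z)$ is uniformly bounded. By the law of large numbers and bounded convergence, the limit measure $F_\infty$ is $F$ in the first scheme. In the second scheme it is the $\tilde F$ of the original data. We conclude that
$$\mathbb E\Big|\mathbb E_c\int g\,d\tilde F-\int g\,dF_\infty\Big|\le Cn^{\beta-1}\log^Cn. \tag{B.11}$$
Summing the square roots of (B.9) over $w\ge1/(2n)$, and using (B.11) and (B.1), proves part (i).

**Step 7** (linear expansion). Let $\beta<1/2$, so that the bound in (B.11) is $o(n^{-1/2})$. Define the seminorms
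$$\|g\|_{(1)}=\sup\mathbb E\int|g|\,d|\tilde F|,\qquad\|g\|_{(2)}=\sup\Big(n\,\mathbb E\operatorname{Var}_c\int g\,d\tilde F\Big)^{1/2},$$
where the suprema run over sample sizes and both schemes. By (B.5), (B.7) and (B.9), each is bounded by a convergent series over blocks. By (B.8), each term of that series tends to zero with $\|g\|_{L^2(\Lambda)}$. Dominated convergence gives
$$\|g_j\|_{(1)}+\|g_j\|_{(2)}\to0\quad\text{if the $g_j$ share an envelope of order $q$ and }g_j\to0\text{ in }L^2(\Lambda). \tag{B.12}$$

Apply (B.12) first to the errors from truncating $g$. Then apply it to the errors from approximating each truncation in $L^2(\Lambda)$ by step functions with the same bound. This produces step functions $g_j$ with $g_j\to g$ in $L^2(\Lambda)$ and $\|g-g_j\|_{(2)}\to0$.

For a step function $f$, expansion (5) and its bootstrap version follow from the finite-dimensional delta method, with derivative (3). At points where $H_1H_2=0$, the functions $F,\hat F,\hat F^*$ all vanish almost surely. By (B.1), (B.11) and lower semicontinuity of second moments under weak convergence,
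$$\mathbb E\varphi_f^2+\rho\,\mathbb E(\varphi_f^r)^2\le\|f\|_{(2)}^2 .$$
Hence $(\varphi_{g_j},\varphi^r_{g_j})$ is Cauchy in $L^2$. Call its limit $(\varphi_g,\varphi_g^r)$.

In either scheme, (B.11) gives
$$\limsup_n\ \sqrt n\,\mathbb E\Big|\int(g-g_j)\,d(\tilde F-F_\infty)\Big|\le\|g-g_j\|_{(2)} .$$
The sum $n^{-1/2}\sum_i(\varphi_g-\varphi_{g_j})(O_i)$, centered under $\mathbb E_c$, has second moment at most $\mathbb E(\varphi_g-\varphi_{g_j})^2$. The refreshment sum is handled in the same way. Letting $n\to\infty$ and then $j\to\infty$ proves (5). In the second scheme it proves the expansion of $\int g\,d(\hat F^*-\hat F)$ in centered bootstrap averages. Adding the two expansions completes part (ii). ∎

## C Proof of Theorem 1

Let $f(z;\theta)$ be an entry of $m$ on $\Theta$, or of $\partial_\theta m$ on the ball in Assumption 4. The modulus
$$g_\delta(z)=\sup_{\|\theta-\theta'\|\le\delta}|f(z;\theta)-f(z;\theta')|$$
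is at most $2e(z)$ and tends to zero pointwise as $\delta\to0$. Hence $\int g_\delta\,dF\to0$, and $\|g_\delta\|_{(1)}\to0$ by (B.12). Applying Lemma 2 on a finite $\delta$-net and using (B.1),
$$\sup_\theta\Big|\int f(z;\theta)\,d(\hat F-F)(z)\Big|\to_p0 .$$
The same holds for $\hat F^*$.

Uniform convergence and uniqueness of $\theta_0$ give $\hat\theta\to_p\theta_0$. With probability tending to one, $\hat\theta$ is interior and the sample Jacobian at $\hat\theta$ is nonsingular. The first-order condition for the squared norm then forces $\int m(z;\hat\theta)\,d\hat F=0$. A mean value expansion gives
$$\hat\theta-\theta_0=-\{J+o_p(1)\}^{-1}\int m(z;\theta_0)\,d(\hat F-F)(z).$$
Lemma 2(ii) and the central limit theorem for the two independent samples yield the normal limit.

The same expansion holds for $\hat\theta^*-\theta_0$. After subtraction, $\hat\theta^*-\hat\theta$ equals $-J^{-1}$ times the sum of the centered bootstrap averages of $\varphi$ and $\varphi^r$, up to $o_p(n^{-1/2})$. The bootstrap central limit theorem for square-integrable means completes the proof. ∎

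## D Proof of Theorem 2

By Example 2, $b$ can be taken arbitrarily small, so (6) holds. Let $\lambda=\bigotimes_k\lambda_k$ be the product of the univariate marginals of $F$.

Take bounded centered functions $s(O)$ and $s^r(Z_2^r)$. Multiply the two observed laws by $1+\varepsilon s$ and $1+\varepsilon s^r$. The resulting measures $H_\varepsilon,H_{t\varepsilon},F_{t\varepsilon}$ have densities of the form $a_0+\varepsilon a_1$ with respect to $\lambda$ or its period-$t$ factor. Here $a_0,a_1$ are bounded and $a_0$ is bounded away from zero. Define
$$F_\varepsilon=H_\varepsilon\,\psi(p_\varepsilon,R_{1\varepsilon},R_{2\varepsilon}),\qquad R_{t\varepsilon}=F_{t\varepsilon}/H_{t\varepsilon}.$$

**Step 1** (the density changes little). We show that, as measures and for small $|\varepsilon|$,
$$|F_\varepsilon-F|\le C|\varepsilon|\lambda. \tag{D.1}$$
Put $v_k=\lambda_k(-\infty,z^k]$. Composing with the marginal quantile functions, regard each $a_0,a_1$ as a function $a$ on the unit cube. Let $\bar a(v)$ be its mean over $[0,v]$. Then
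$$F_\varepsilon(z)=v_1\cdots v_{2d}\,\Xi_\varepsilon(v),$$
where $\Xi_\varepsilon$ is a smooth function of $\varepsilon$ and of these means.

Suppose first that the functions $a$ are continuous. The operator $v_k\partial_k$ replaces averaging in coordinate $k$ by evaluation minus averaging. So $|\prod_{k\in T}(v_k\partial_k)\bar a|\le2^{2d}\|a\|_\infty$ for every set $T$ of coordinates.

The full mixed derivative of $v_1\cdots v_{2d}\Xi_\varepsilon$ is $\prod_k(1+v_k\partial_k)\Xi_\varepsilon$. By the chain rule it is Lipschitz in $\varepsilon$, uniformly in $v$. The constant depends on the functions $a$ only through their bounds. Thus the increment of $F_\varepsilon-F$ over any box is at most $C|\varepsilon|$ times its $\lambda$-measure in absolute value.

Approximating the functions $a$ in $L^1$ by continuous functions with the same bounds removes the continuity assumption. The bound on boxes gives (D.1).

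**Step 2** (the path lies in the model). We have $R_{t\varepsilon}=R_t+O(\varepsilon)$ uniformly, and $1/R_t$ is bounded away from zero and one. So $\psi=\Psi$ along the path. Since $\Psi(p,r,1/p)=\Psi(p,1/p,r)=r$, the marginals of $F_\varepsilon$ are $F_{1\varepsilon}$ and $F_{2\varepsilon}$.

The measure $F-H$ dominates a positive multiple of $\lambda$. By (D.1), $F_\varepsilon-H_\varepsilon$ is therefore nonnegative for small $|\varepsilon|$. Assign the measure $H_\varepsilon$ to $\{W=1\}$ and $F_\varepsilon-H_\varepsilon$ to $\{W=0\}$. This law of $(Z,W)$ generates the perturbed observed laws. It satisfies Assumption 1 with
$$k_1=G^{-1}(1/R_{1\varepsilon}),\qquad k_2=G^{-1}(1/R_{2\varepsilon})-G^{-1}(p_\varepsilon).$$
Bounded centered scores are dense, which proves the claim about the tangent space.

**Step 3** (the pathwise derivative). For a step function $g$, differentiation gives
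$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\int g\,dF_\varepsilon=\mathbb E[\varphi_gs]+\mathbb E[\varphi_g^rs^r].$$
This extends to every $g$ with an envelope of order $q$. Indeed, for the step functions $g_j$ of Appendix B, Step 7, (D.1) and $\lambda\le\Lambda$ give
$$\Big|\varepsilon^{-1}\int(g-g_j)\,d(F_\varepsilon-F)\Big|\le C\|g-g_j\|_{L^2(\Lambda)} .$$

By (D.1), the moment condition and its Jacobian also change uniformly by $O(\varepsilon)$. The root $\theta_\varepsilon$ therefore exists and is unique for small $|\varepsilon|$. Its derivative at zero is $-J^{-1}(\mathbb E[\varphi s]+\mathbb E[\varphi^rs^r])$.

For $\varepsilon=n^{-1/2}$, the two-sample experiment is locally asymptotically normal, with squared score norm $\mathbb Es^2+\rho^{-1}\mathbb E(s^r)^2$. In this inner product the derivative is represented by $-J^{-1}(\varphi,\rho\varphi^r)$, whose Gram matrix is $\Sigma$.

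By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of every regular estimator is a convolution with $N(0,\Sigma)$. The expansion in Appendix C and Le Cam's third lemma show that $\hat\theta$ is regular along these paths, with limit exactly $N(0,\Sigma)$. ∎

## E Proof of Theorem 3

We construct laws under which moving a small mass of dropouts between two points changes $F$ at a large number of points.

**Step 1** (one level). For an integer $M\ge2$, let
$$\mathcal T=\{(0,0)\}\cup\{(i',M+1-i):1\le i\le i'\le M\}.$$
Identify a nonzero point with the integer interval $[i,i']$, of length $l=i'-i+1$, and give the origin length zero. The coordinatewise order is inclusion of intervals, and $\mathcal T$ is closed under coordinatewise maxima.

An interval of length $l$ contains $l-l'+1$ intervals of length $l'$, for $1\le l'\le l$. Hence any function $f(l)$ is, on $\mathcal T$, the distribution function of the signed measure with point masses
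$$\mathsf Df(0)=f(0),\qquad\mathsf Df(1)=f(1)-f(0),\qquad\mathsf Df(l)=f(l)-2f(l-1)+f(l-2)\quad(l\ge2).$$
On $\mathcal T^\kappa$, write $l=(l_1,\dots,l_\kappa)$ and let $\mathsf D$ act in every coordinate. Define
$$\xi(x)=2(1+x)-\log(1+x),\qquad V(l)=\sum_{a=1}^\kappa\xi(l_a)+M^{1-\kappa}\prod_{a=1}^\kappa\xi(l_a).$$
Then $2\le V\le CM$. Since $\mathsf D\xi(x)\ge(1+x)^{-2}$, and every summand of $V$ has nonnegative masses,
$$\mathsf DV(l)\ge M^{1-\kappa}\prod_a(1+l_a)^{-2}.$$

For $\alpha\in\{0,1,2\}^\kappa$, termwise differentiation gives $|\partial^\alpha V|\le CV\prod_a(1+l_a)^{-\alpha_a}$ on $[0,M]^\kappa$. The chain rule then gives $|\partial^\alpha(1/V)|\le C\prod_a(1+l_a)^{-\alpha_a}$. Integrating these derivatives yields $|\mathsf D(1/V)|\le C\prod_a(1+l_a)^{-2}$. So there is a constant $c_0\in(0,1/4]$, independent of $M$, such that
$$\delta\,|\mathsf D(1/V)|\le\tfrac14\mathsf DV\qquad\text{for }\delta=c_0M^{1-\kappa}. \tag{E.1}$$
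Also,
$$\liminf_{M\to\infty}|\mathsf D(1/V)(1,\dots,1)|>0. \tag{E.2}$$
For $\kappa=1$ this is clear, since $V=2\xi$. For $\kappa\ge2$, the quantity converges to the absolute value of a $\kappa$th difference of $x\mapsto1/x$ with step $2-\log2$, which is nonzero.

**Step 2** (stacking the levels). For $j\ge j_0$, with $j_0$ large, put
$$M_j=2^{j!},\qquad u_j=M_j^{-1/b},\qquad h_j=2^{-j}/(M_j+1).$$
Let $V_j,\delta_j$ correspond to $M_j$. Since $b<1$, we have $u_{j+1}M_{j+1}=o(u_j)$.

Let $\mathcal L_j$ be the copy of $\mathcal T^\kappa$ scaled by $h_j$ and translated so that its origin is $o_j=2^{-j}(1,\dots,1)\in\mathbb R^{2\kappa}$. Every point of $\mathcal L_{j+1}$ lies below every point of $\mathcal L_j$.

The vector $Z_1$ takes values in these sets and at the additional top point $o_{j_0-1}$. If $d$ is odd, append a zero coordinate. Let $Z_2=(Y,0,\dots,0)$ with $Y\in\{0,1\}$.

For a binary sequence $\sigma=(\sigma_j)$, for $x\in\mathcal L_j$ and for $y\in\{0,1\}$, prescribe
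$$\begin{aligned}
\mathbb P_\sigma(W=1,Z_1\le x,Y=y)&=\frac{u_j}4\{V_j(x)+(-1)^y\},\\
\mathbb P_\sigma(Z_1\le x,Y=y)&=\frac{u_j}2\{V_j(x)+(-1)^y\}\Big(1+\frac{\sigma_j\delta_j}{V_j(x)}\Big).
\end{aligned}\tag{E.3}$$
At the top point, prescribe the values $1/4$ and $1/2$.

At a point $(x,y)$ with $x\in\mathcal L_j\setminus\{o_j\}$, the stayer mass and the total mass are
$$\frac{u_j}4\mathsf DV_j\qquad\text{and}\qquad\frac{u_j}2\big\{\mathsf DV_j+(-1)^y\sigma_j\delta_j\mathsf D(1/V_j)\big\}. \tag{E.4}$$
By (E.1), both are positive and their ratio lies in $[2/5,2/3]$.

At $(o_j,y)$, the masses are the values in (E.3) minus $O(u_{j+1}M_{j+1})=o(u_j)$. At the top point they are $1/4$ and $1/2$ minus $O(u_{j_0}M_{j_0})$. For large $j_0$, all masses are therefore positive and all ratios lie in $[1/3,3/4]$. The total masses sum to one by telescoping. Thus (E.3) defines a law $\mathbb P_\sigma$, and we take $\mathcal P=\{\mathbb P_\sigma\}$.

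**Step 3** (the assumptions hold). If any of the values of $Z_1$ lie below $z_1$, there is a largest one, $x$. By (E.3), $\mathbb P_\sigma(W=1\mid Z\le z)$ equals $\frac12\{1+\sigma_j\delta_j/V_j(x)\}^{-1}$ if $x\in\mathcal L_j$, and $1/2$ if $x$ is the top point. It depends on $z_1$ alone, so Assumption 1 holds with $k_2=0$.

On $\mathcal L_j$,
$$F_1=u_j(V_j+\sigma_j\delta_j)\ge u_j. \tag{E.5}$$
Given $v<1$, let $j\ge j_0$ be the first index with $u_j\le v$. The event $F_1(Z_1)\le v$ requires $Z_1\in\bigcup_{i\ge j}\mathcal L_i$. Its probability is at most $Cu_jM_j=Cu_j^{1-b}\le Cv^{1-b}$. Since $Y$ is a fair coin, $b_2=0$ is admissible. This proves (i).

**Step 4** (the moment function). Let $E_j\subset\mathbb R^{2d}$ consist of the $M_j^\kappa$ points with $z_2=0$ and with $z_1\in\mathcal L_j$ having all lengths equal to one. Take a smooth $\zeta$ supported in $(-1/2,1/2)^{2d}$ with $\zeta(0)=1$. Set
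$$g(z)=\sum_{j\ge j_0}\frac{h_j^s}j\sum_{z'\in E_j}\zeta\Big(\frac{z-z'}{h_j}\Big).$$
The bumps have disjoint supports, and each contains no atom of $F$ other than its center. Level $j$ has $C^s$ norm $O(1/j)$. So the series converges in $C^s$, and $g$ has compact support.

By (E.2) and (E.4), flipping $\sigma_j$ changes $\theta_\sigma=\int g\,dF$ in absolute value by
$$\epsilon_j=\frac{h_j^s\,u_j\delta_jM_j^\kappa}{2j}\,|\mathsf D(1/V_j)(1,\dots,1)|=u_j^{\,1-b+sb+o(1)} .$$

**Step 5** (the flip cannot be detected). The law of the stayers and the law of the refreshment sample do not depend on $\sigma$. By (E.5), flipping $\sigma_j$ only moves dropout mass $u_j\delta_j$ between $o_j$ and $o_{j-1}$. Each of these points carries dropout mass at least $u_j/C$. The $\chi^2$ divergence between the two laws of $O$ is therefore at most $Cu_j\delta_j^2$.

Let $n_j=\lfloor c_1/(u_j\delta_j^2)\rfloor$ with $c_1$ small. At panel size $n_j$, the two laws of the full data are within $1/2$ in total variation. Hence, for any estimator, the probabilities
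$$\pi_j(\sigma)=\mathbb P_\sigma\big(|\tilde\theta_{n_j}-\theta_\sigma|\ge\epsilon_j/2\big)$$
at $\sigma$ and at its flip sum to at least $1/2$.

To obtain a single law, we randomize as in Antos et al. (2000). Let the $\sigma_j$ be independent fair coins. Then $\mathbb E\pi_j(\sigma)\ge1/4$ for every $j$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_j\pi_j(\sigma)\ge1/4$.

Finally, $n_j=u_j^{-1-2b(\kappa-1)+o(1)}$, so $\epsilon_j=n_j^{-\gamma+o(1)}$. Thus $n_j^{\gamma'}\epsilon_j\to\infty$ for every $\gamma'>\gamma$, which proves (ii). ∎
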